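# Graph Reconstruction with Betweenness and Distance Oracles in Few Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abrahamsen, Bodwin, Rotenberg and Stöckel showed that betweenness queries reconstruct general graphs in $O(n^2)$ queries, connected degree-bounded graphs in $\tilde O(n^{3/2})$ queries, and connected geodetic degree-bounded graphs in $\tilde O(n)$ queries. We ask how far these results can be pushed when the queries are issued in a fixed number of rounds. For randomized algorithms, we obtain the following bounds, each tight up to polylogarithmic factors:

1. General, possibly disconnected graphs take $n^{7/3}$ betweenness queries in two rounds.
2. Connected graphs of constant maximum degree $\Delta\ge4$ take $n^{5/3}$ *distance* queries in two rounds and $n^{3/2}$ in three rounds.
3. Connected geodetic graphs of constant maximum degree $\Delta\ge3$ take $n^{1+2/r}$ betweenness queries in $r$ rounds, for every fixed $r$.

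In particular, the two-round distance algorithm of Mathieu and Zhou has the optimal exponent, and no four-round betweenness algorithm improves the exponent $3/2$. With two or three rounds, betweenness queries are polynomially weaker than distance queries on unweighted degree-bounded graphs.

**Keywords and phrases** graph reconstruction, betweenness oracle, round complexity, lower bounds

## 1 Introduction

### Background and Applications

In graph reconstruction, we are given the nodes of a graph and must find its edges by questioning an oracle. A *distance* oracle returns $\mathrm{dist}(u,v)$. The *betweenness* oracle of Abrahamsen, Bodwin, Rotenberg & Stöckel [1] returns one bit $\mathrm{bet}(a,y,z)$, which says whether some shortest path from $a$ to $z$ visits $y$. The usual motivations are network mapping and the inference of evolutionary trees.

Three betweenness algorithms are given in [1]. They use $O(n^2)$ queries on general graphs, $\tilde O(n^{3/2})$ on connected degree-bounded graphs, and $\tilde O(n)$ if the graph is moreover *geodetic*, meaning that shortest paths are unique. The second bound equals the one that Kannan, Mathieu & Zhou [7] achieve with distances. Buraczewski & Gawrychowski [6] have since lowered the distance bound to $n^{4/3+o(1)}$, and Bastide & Groenland [5] have proved a lower bound of $\Omega(n\log n)$.

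### Counting Rounds

In both applications, measurements are slow but can be made in batches, so the number of batches, or *rounds*, matters as well. Afshar, Goodrich, Matias & Osegueda reconstruct degree-bounded trees from $O(n\log n)$ ancestry queries in $O(\log n)$ rounds [2], and they parallelize distance reconstruction [3]. Mathieu & Zhou [8] reconstruct connected degree-bounded graphs in two rounds with $\tilde O(n^{5/3})$ distance queries. They observe that the algorithm of [7] takes up to $3\log n$ rounds, and that their own needs $\Omega(n^{3/2})$ queries on a binary tree.

For betweenness queries, learning a path amounts to sorting, which gives a lower bound of $\Omega(n^{1+1/r})$ in $r$ rounds [4]. A betweenness query can be answered by three simultaneous distance queries, so our distance lower bounds hold for both oracles.

### Our Results

We treat the three graph classes of [1] in turn. All algorithms may be randomized, and the number of rounds and any degree bound $\Delta$ are constants.

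The $O(n^2)$ algorithm of [1] has three steps, each of which is one round. Our first result shows that no round can be saved for free.

▶ **Theorem.** *Reconstructing general (possibly disconnected) graphs in two rounds takes $\tilde\Theta(n^{7/3})$ betweenness queries.*

Our second result identifies the two known exponents $5/3$ and $3/2$ as the exact cost of two and three rounds of distance queries.

▶ **Theorem.** *For fixed $\Delta\ge4$, reconstructing connected graphs of maximum degree $\Delta$ takes $\tilde\Theta(n^{5/3})$ distance queries in two rounds, and $\tilde\Theta(n^{3/2})$ distance queries in three rounds.*

The two-round upper bound is from [8], and the three-round upper bound is a rescheduling of [7]. Our contribution is the pair of lower bounds. They rest on a degree-bounded gadget with $K$ special nodes and $\tilde\Theta(K^2)$ nodes in all, in which only $\tilde O(K)$ nodes can tell two given special nodes apart.

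Our third result gives the whole trade-off for geodetic graphs.

▶ **Theorem.** *For fixed $r\ge1$ and $\Delta\ge3$, reconstructing connected geodetic graphs of maximum degree $\Delta$ in $r$ rounds takes $\tilde\Theta(n^{1+2/r})$ betweenness queries.*

The following table combines these theorems with the bounds of [1]. It omits polylogarithmic factors, and its entries are tight unless marked "$\ge$".

| Hidden graph | Oracle | 2 rounds | 3 rounds | 4 rounds |
|---|---|---|---|---|
| general | betweenness | $n^{7/3}$ | $n^2$ | $n^2$ |
| connected, degree-bounded | distance | $n^{5/3}$ | $n^{3/2}$ | not treated |
| connected, degree-bounded | betweenness | $n^2$ | $\ge n^{5/3}$ | $\ge n^{3/2}$ |
| connected, degree-bounded, geodetic | betweenness | $n^2$ | $n^{5/3}$ | $n^{3/2}$ |

The two middle rows show that the match between the oracles found in [1] breaks down with two or three rounds. All of our lower bounds restrict the number of rounds; we prove none for fully adaptive algorithms.

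## 2 Terminology

Graphs are undirected and unweighted, and have $n$ nodes. An algorithm refers to nodes by their *labels*. A *labeling* of a graph is a bijection from its nodes to $\{1,\dots,n\}$.

▶ **Definition 1** (Rounds). An *$r$-round algorithm* asks $r$ batches of queries, each determined by its random bits and the answers to earlier batches. Its query complexity is the largest total number of queries it asks. It must output each admissible graph correctly with probability at least $2/3$.

▶ **Definition 2** (Ancestry). Fix a root $x$. The *layer* of $v$ is $\mathrm{dist}(x,v)$. We write $\mathrm{anc}_x(u,v)$ for $\mathrm{bet}(x,u,v)$. When it holds, $u$ is an *ancestor* of $v$ and $v$ is a *descendant* of $u$. The set of descendants of $u$ is $\mathcal D(u)$.

We borrow the following facts from the proofs of Claims 10–12 in [1].

▶ **Lemma 3** ([1]).

(a) *The queries $\mathrm{bet}(u,u,v)$ determine the connected components.*

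(b) *The queries $\mathrm{anc}_x(u,v)$ over the component of $x$ determine its layers and all its edges between different layers.*

(c) *Let $u\ne v$ lie in the same layer. Let $a$ be a deepest common ancestor, and let $b$ be an ancestor of $u$ adjacent to $a$ in the next layer. Then $uv$ is an edge iff $\mathrm{bet}(v,a,b)$ is false and $\mathrm{bet}(v,u,b)$ is true.*

▶ **Definition 4** (Cherry). A *cherry* consists of two nodes $u,u'$ of degree one and their common neighbor $p$. An algorithm *checks* the cherry if it asks $\mathrm{dist}(u,u')$ or $\mathrm{bet}(u,p,u')$, with $u,u'$ in either order.

▶ **Definition 5** (Pendant Tree). A *pendant tree* is an induced complete binary tree that has no edges to the rest of the graph except possibly at its root. Two of its nodes are *related* if one lies strictly below the other in this tree. A query $\mathrm{bet}(a,y,z)$ on three distinct labels *tests* the pairs $\{a,y\}$ and $\{y,z\}$.

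## 3 Hiding an Edge

Each lower bound labels a fixed graph at random, as in [5], and hides a single edge between two sibling leaves, as in the quadratic lower bound for stars in [7].

▶ **Claim 6.** *Let $H$ be a graph with a designated set of cherries. Suppose an $r$-round algorithm with $T$ queries reconstructs all labelings of $H$, and of $H+uu'$ for each designated cherry. Then some deterministic $r$-round algorithm with $T$ queries, run on a uniformly random labeling of $H$, checks a uniformly random designated cherry with probability at least $1/3$.*

**Proof.** Adding $uu'$ changes no distance except $\mathrm{dist}(u,u')$, and every other node is equidistant from $u$ and $u'$. Hence the only answers that change are those to the checks.

Run the algorithm on $H$ and on $H+uu'$ with the same labels and random bits. Both outputs are correct with probability at least $1/3$. In that case the runs differ, so the run on $H$ checks the cherry. Average over labelings and cherries, and fix the best random bits. ◀

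▶ **Claim 7.** *Let $\sigma$ be a pendant tree, and fix the labels outside $\sigma$. The answer to a betweenness query is determined by which of its tested pairs are related pairs of $\sigma$, together with the positions of the labels in those pairs.*

**Proof.** A query with a repeated label depends only on the components. So consider $\mathrm{bet}(a,y,z)$ with distinct nodes in one component.

Suppose $y\notin\sigma$. The answer is false if $a,z\in\sigma$. Otherwise it is unchanged when an endpoint in $\sigma$ is replaced by the root of $\sigma$.

Suppose $y\in\sigma$. The answer is false if neither endpoint lies below $y$, and true if exactly one does. If both do, then all three positions are given. ◀

The next lemma says that a small batch of queries does not notice when the labels of a subtree are scattered.

▶ **Lemma 8.** *Let $\sigma$ be a pendant tree with $m\ge3$ nodes, and let $\tau$ consist of a node of $\sigma$ and everything below it. Fix the labels outside $\sigma$, and fix a batch $A$ of betweenness queries that tests at most $\Lambda$ pairs of labels of $\sigma$. Let $\pi$ be a uniform labeling of $\sigma$, and let $\varphi:\tau\to\sigma$ be an independent uniform injection.*

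*There is a uniform labeling $\pi'$ of $\sigma$, independent of $\varphi$, with $\pi'(\varphi(v))=\pi(v)$ for all $v\in\tau$, such that the following holds except with probability*
$$O\!\left(\frac{\Lambda\,|\tau|\log m}{m^2}\right).$$
*Under $\pi$, the batch $A$ tests no related pair meeting $\tau$, and $A$ receives the same answers under $\pi$ and $\pi'$.*

**Proof.** By a fixed rule, extend $\varphi$ to a permutation $\rho$ of $\sigma$ that fixes all nodes outside $M=\tau\cup\varphi(\tau)$. Put $\pi'=\pi\circ\rho^{-1}$. This labeling is uniform for every value of $\varphi$.

Each node has $O(\log m)$ nodes above it. A related pair meeting $\tau$ has its lower node in $\tau$, so there are $O(|\tau|\log m)$ such pairs. A uniformly random node lies in $O(\log m)$ related pairs on average. Thus the expected number of related pairs meeting $M$ is $O(|\tau|\log m)$.

Given $\varphi$, each such pair is tested under $\pi$ with probability at most $\Lambda/\binom m2$, and likewise under $\pi'$. If none is tested, then the tested related pairs and their positions agree under the two labelings. Claim 7 finishes the proof. ◀

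## 4 Reconstruction of General Graphs

▶ **Theorem 9.** *General graphs can be reconstructed in two rounds with $O(n^{7/3})$ betweenness queries. Every two-round algorithm needs $\Omega(n^{7/3}/\log n)$ betweenness queries, even on disconnected graphs of maximum degree $3$.*

**Proof.** For the upper bound, make each node a root with probability $p=n^{-2/3}$. In the first round, find the components and ask $\mathrm{anc}_x(u,v)$ for every root $x$ and all $u,v$. In the second round, finish each component that contains a root by Lemma 3. In each other component ask all triples; its edges are the pairs with no third node between them.

If the component sizes are $c_i$, the latter queries number
$$\sum_i c_i^3(1-p)^{c_i}\le n\cdot\max_{c>0}c^2e^{-pc}=O(n^{7/3})$$
in expectation. The remaining queries obey the same bound. We abort if the total would exceed a large constant times $n^{7/3}$.

For the lower bound, let $H$ consist of $\lfloor n/m\rfloor$ complete binary trees with $m=\Theta(n^{2/3})$ nodes each, plus isolated nodes. Take the deterministic algorithm of Claim 6, with $T$ queries. Let $\tau$ be the random cherry and $\sigma$ its tree.

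A first-round answer can depend on the arrangement of labels within $\sigma$ only if the query has three distinct labels, all in $\sigma$. The expected number of such queries is $O(Tm^3/n^3)$. Apply Lemma 8 to them. Except with probability $O(Tm\log n/n^3)$, the algorithm asks the same queries in both rounds under $\pi$ and $\pi'$.

In that case, a check of $\tau$ under $\pi$ is a query on the three nodes $\varphi(\tau)$ under $\pi'$. Given the whole labeling $\pi'$, these form a uniform triple in a uniform tree. They are therefore queried with probability $O(T/(nm^2))$, and so
$$\frac13\le O\!\left(\frac{Tm\log n}{n^3}+\frac{T}{nm^2}\right)=O\!\left(\frac{T\log n}{n^{7/3}}\right).$$
◀

## 5 Reconstruction of Degree-Bounded Graphs

All queries in this section are distance queries. Its main result is:

▶ **Theorem 10.** *Reconstructing connected graphs of maximum degree $4$ requires $\tilde\Omega(n^{5/3})$ distance queries in two rounds, and $\tilde\Omega(n^{3/2})$ distance queries in three rounds.*

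The analysis in [8] counts the nodes whose distances distinguish a given pair. We want many pairs for which this count is small. A natural attempt is to join $K$ nodes pairwise through binary trees, so that all their mutual distances are equal. However, the nodes inside the trees then distinguish many pairs. We repair this by giving those nodes a common shortcut.

▶ **Definition 11** (Gadget). Let $K=2^h$ with $h\ge2$, and put $\ell=8h$ and $D=h\ell$. The *gadget* has $K$ nodes $0,\dots,K-1$ called *gates*, and is built as follows.

1. Each gate $g$ is the root of a complete binary tree of height $h$, with every edge subdivided into a path of length $\ell$. Its leaves are named $(g,0),\dots,(g,K-1)$. For $g\ne g'$, the leaves $(g,g')$ and $(g',g)$ are identified. Every node of these trees has a *depth* between $0$ and $D$.
2. A new node $c$ is the common root of two complete binary trees, $F$ of height $2h+1$ and $F'$ of height $h$.
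3. Each gate is joined to its own leaf of $F'$ by a path of length $D$.
4. The midpoint of each subdivided edge is joined to its own leaf of $F$ by a path called a *drain*. If the midpoint has depth $i$, its drain has length $D+3h+1-i$.

There are fewer than $2K^2$ midpoints, so $F$ has enough leaves. At level $j$ of the trees there are $K2^j$ subdivided edges, each with a drain of length $O((h-j+1)\ell)$. Hence the gadget has $\Theta(K^2h)$ nodes.

▶ **Lemma 12.** *Distinct gates are at distance $2D$. Moreover, there is a function $f$ on the gadget such that, for each gate $g$, we have $\mathrm{dist}(g,y)=f(y)$ for all but $O(Kh^3)$ nodes $y$.*

**Proof.** Let $W$ consist of the leaves $(g,g')$ and the nodes of $F$ and $F'$. Removing $W$ separates the gates from each other, and every gate is at distance $D$ from $W$. So distinct gates are at distance $2D$, attained through their common leaf.

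A path from a gate to $c$ must enter $F$ or $F'$ at a leaf, which takes at least $D$ steps, and then climb that tree. Hence $\mathrm{dist}(g,c)=D+h$. Define
$$f(y)=\min\Big\{D+h+\mathrm{dist}(c,y),\ \ 2D+\min_{\text{gates }g'}\mathrm{dist}(g',y)\Big\}.$$
Then $\mathrm{dist}(g,y)\le f(y)$, with equality if some shortest path from $g$ to $y$ visits $c$ or another gate. It remains to count the nodes $y$ for which no shortest path does so. Let $P$ be a shortest path from $g$ to such a node.

If $P$ starts toward $F'$, then it stays within $F'$ and the $K$ paths of step 3. These have $O(Kh^2)$ nodes.

Otherwise $P$ starts down the tree of $g$. It takes at least $D+3h+1$ steps to arrive at a leaf of $F$ through a drain. The route through $c$ reaches that leaf in exactly $D+3h+1$ steps, so by the choice of $y$ the path $P$ never reaches $F$. It stays in the subdivided trees, except that it may end inside a drain.

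Suppose $P$ reaches a midpoint of depth $i$ after making $k$ downward steps in total. Its length so far is $2k-i$. The route through $c$ and the drain of this midpoint has length $2(D+3h+1)-i$. Therefore
$$k\le D+3h+1<D+\ell/2.$$
The path uses $D$ downward steps to reach a leaf $(g,g')$. After that it can only climb toward $g'$, and possibly turn off into a drain or into less than half of a subdivided edge.

Thus $y$ lies in the tree of $g$, or on a subdivided edge touching one of the $K-1$ paths from $(g,g')$ to $g'$, or in a drain of one of these. That accounts for $O(Kh)$ subdivided edges. Each has $O(h^2)$ nodes together with its drain. ◀

We now define the hard graph $H(K,q)$. Take $q$ copies of the gadget and a path of $q$ nodes, and join the $i$th node of the path to gate $0$ of the $i$th copy. Join every other gate to the root of its own pendant tree with $K$ leaves. Call these leaves *tips*, and designate the cherries that they form.

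The graph is connected, has maximum degree $4$, and has $\Theta(qK^2h)$ nodes. For tips $u,v$, let
$$Z(u,v)=\{y\mid \mathrm{dist}(y,u)\ne\mathrm{dist}(y,v)\}.$$

▶ **Claim 13.** *If two tips $u,v$ belong to the same copy of the gadget, then $|Z(u,v)|=O(Kh^3)$. If they belong to the same pendant tree, then $Z(u,v)$ is contained in that tree.*

**Proof.** The second statement holds because all tips of a tree have the same depth. For the first, let $g\ne g'$ be the gates of $u$ and $v$. Their two pendant trees have $O(K)$ nodes, and the gadget contributes $O(Kh^3)$ nodes by Lemma 12. Every other node reaches $u$ and $v$ through a third gate, which is at distance $2D$ from both $g$ and $g'$. ◀

We are ready for the lower bounds.

**Proof of Theorem 10.** Use $q=K$ for two rounds and $q=1$ for three rounds. Take $K$ as large as possible, and lengthen the connecting path until there are exactly $n=\Theta(qK^2h)$ nodes. Take the deterministic algorithm of Claim 6, with $T$ queries. Let $\pi$ be the random labeling, $u$ a uniform tip, and $u'$ its sibling.

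Exchanging the labels of two tips $u,v$ can change the answer to a query only if that query joins $u$ or $v$ to a node of $Z(u,v)$. Choose $v$ uniformly among the tips in the copy of $u$, and let $\pi'$ be the result of the exchange. Then $\pi'$ is uniform and independent of $(u,v)$.

Each first-round query falls on a uniform pair of nodes. By Claim 13, the first-round answers under $\pi$ and $\pi'$ differ with probability at most
$$\eta=O(TKh^3/n^2).$$
When they agree, the first two batches are the same under both labelings.

*Two rounds.* Here $\eta=O(Th/K^5)$. Suppose the batches agree and $v\ne u'$. Then a check of the cherry under $\pi$ is a query on the nodes $\{v,u'\}$ under $\pi'$. Given $\pi'$, the pair $(v,u')$ is uniform among the $\Theta(K^5)$ pairs of tips that share a copy. Hence
$$\frac13\le\eta+O(1/K^2)+O(T/K^5),$$
and $T=\Omega(K^5/h)=\tilde\Omega(n^{5/3})$.

*Three rounds.* Here $\eta=O(Th/K^3)$. Call a tip *probed* if, in the first two rounds, it is queried together with another node of its pendant tree.

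Suppose $u$ is probed under $\pi$, the first two batches agree, and $v$ lies outside the tree of $u$. Then under $\pi'$ the tip $v$ is queried together with a node of the tree of $u$. Given $\pi'$, this tip and this tree are uniform among $\Theta(K^3)$ combinations, and each query accounts for at most two combinations. So $u$ is probed with probability at most
$$\eta'=\eta+O(1/K)+O(T/K^3).$$

Now let $w$ be a uniform tip in the tree of $u$, and obtain $\pi''$ from $\pi$ by exchanging the labels of $u$ and $w$. The tip $w$ is also probed with probability at most $\eta'$. If neither is probed, then by Claim 13 the answers of the first two rounds agree under $\pi$ and $\pi''$, and so all three batches agree.

If also $w\ne u'$, a check under $\pi$ is a query on $\{w,u'\}$ under $\pi''$. Given $\pi''$, this pair is uniform among the $\Theta(K^3)$ pairs of tips that share a tree. Hence
$$\frac13\le2\eta'+O(1/K)+O(T/K^3),$$
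and $T=\Omega(K^3/h)=\tilde\Omega(n^{3/2})$. ◀

The two-round bound is matched by [8, Theorem 6], which gives a two-round algorithm with $\tilde O(n^{5/3})$ expected queries on connected degree-bounded graphs. For three rounds we use the algorithm of Kannan, Mathieu & Zhou [7], which selects centers as Thorup & Zwick do [10]. Our only change is to query all of its random samples at the start.

▶ **Theorem 14.** *Connected graphs of constant maximum degree $\Delta$ can be reconstructed in three rounds with $\tilde O(n^{3/2})$ distance queries.*

**Proof.** For a set $A$ of centers, the *cluster* of $w$ is $\{v\mid\mathrm{dist}(w,v)<\mathrm{dist}(A,v)\}$. Draw $\lceil5\log_2 n\rceil$ independent samples $S_i$, each containing every node with probability $C\log n/\sqrt n$ for a large constant $C$. The first round asks all distances from the sampled nodes.

Now work offline, starting from $A=\emptyset$ and $W=V$. In step $i$, add each node of $W$ to $A$ with probability $\min(1,\sqrt n/|W|)$. Then estimate each cluster size from $S_i$, and delete from $W$ the nodes whose estimate is at most $3\sqrt n$. The sample $S_i$ is independent of the current $A$. By Chernoff bounds, with high probability every node with cluster size at most $2\sqrt n$ is deleted, and no node with cluster size above $4\sqrt n$ is deleted.

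After the additions of a step, the expected number of nodes of $W$ that are strictly closer to a given $v$ than $A$ is at most $|W|/\sqrt n$. So the expected average cluster size over $W$ is at most $\sqrt n$, and in expectation at most half of $W$ has cluster size above $2\sqrt n$. With high probability we therefore end with $W=\emptyset$, with $|A|=\tilde O(\sqrt n)$, and with all clusters of size at most $4\sqrt n$.

The second round asks all distances from $A$. This determines the *cell* $\{v\mid\mathrm{dist}(a,v)\le\mathrm{dist}(A,v)+1\}$ of each $a\in A$. Every edge lies in the cell of a center closest to that edge. A node of the cell at distance at least $2$ from $a$ lies in the cluster of a node at distance $2$ from $a$, so cells have size $O(\Delta^2\sqrt n)$. The third round asks all pairs within each cell. ◀

## 6 Reconstruction of Geodetic Graphs

We return to betweenness queries and establish:

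▶ **Theorem 15.** *For fixed $r\ge1$ and $\Delta\ge3$, reconstructing connected geodetic graphs of maximum degree $\Delta$ in $r$ rounds takes $\tilde\Theta(n^{1+2/r})$ betweenness queries.*

Throughout the section, $s=n^{2/r}$. With $s$ queries per node, it takes two rounds to cut a tree into pieces that are $s$ times smaller: one to find the cutting nodes, and one to use them. We start with the lower bound.

▶ **Lemma 16.** *Every $r$-round algorithm for connected geodetic graphs of maximum degree $3$ needs $\Omega(ns/\log n)$ betweenness queries.*

**Proof.** Let $H$ be the largest complete binary tree with at most $n$ nodes, with a path attached at its root to make $n$ nodes. Joining the leaves of a cherry keeps the graph geodetic and of maximum degree $3$. Take the deterministic algorithm of Claim 6, with $T$ queries.

Put $j=\lfloor r/2\rfloor$. Let $\sigma_0\supset\dots\supset\sigma_j$ be the pendant trees of prescribed sizes $m_i=\Theta(n/s^i)$ that contain the random cherry, where $\sigma_0$ is the whole binary tree. If $r$ is even, we take $\sigma_j$ to be the cherry itself. If $r$ is odd, then $m_j=\Theta(\sqrt s)$.

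Call $\sigma_i$ *overloaded* if the run tests more than $\Lambda_i=CTm_i/n$ pairs inside it, counted with repetition. The tree $\sigma_i$ is uniform among $\Theta(n/m_i)$ disjoint trees and independent of the run. By Markov's inequality, for a large constant $C=C(r)$ the probability that some $\sigma_i$ is overloaded is at most $1/10$.

Call $\sigma_i$ *disturbed* if a related pair inside it is tested in the first $2i$ rounds. Thus $\sigma_0$ is never disturbed. Claim 7 and induction on the rounds give the following fact.

($*$) Fix the cherry and the labels outside $\sigma_i$. All labelings of $\sigma_i$ that leave it undisturbed yield the same answers in the first $2i$ rounds, and hence the same batch in round $2i+1$.

We claim that for $1\le i\le j$,
$$\Pr[\sigma_i\text{ is disturbed, and }\sigma_{i-1}\text{ is neither disturbed nor overloaded}]=O\!\left(\frac{T\log n}{ns}\right).\tag{1}$$

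Fix the cherry and the labels outside $\sigma_{i-1}$, and let $A$ be the batch of round $2i-1$ given by ($*$). We may assume that $A$ exists and tests at most $\Lambda_{i-1}$ pairs inside $\sigma_{i-1}$, since otherwise the event is empty.

For any labeling $\pi$ of $\sigma_{i-1}$, let $B(\pi)$ be the batch that the algorithm would ask after receiving the answers from ($*$), followed by the answers to $A$ under $\pi$. Replace $B(\pi)$ by the empty batch if it is undefined or tests more than $\Lambda_{i-1}$ pairs inside $\sigma_{i-1}$. The event in (1) implies that $A$ or $B(\pi)$ tests a related pair of $\sigma_i$ under $\pi$.

Apply Lemma 8 with $\sigma=\sigma_{i-1}$ and $\tau=\sigma_i$. Outside its failure event, $A$ tests no such pair, and $B(\pi)=B(\pi')$. There are $O(m_i\log n)$ related pairs in $\sigma_i$. Given $\pi'$, the labels that $\pi$ places on any one of them form a uniform pair of labels of $\sigma_{i-1}$. So the failure event, and the event that $B(\pi')$ tests one of these label pairs, both have probability
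$$O\!\left(\frac{\Lambda_{i-1}m_i\log n}{m_{i-1}^2}\right)=O\!\left(\frac{T\log n}{ns}\right).$$
This proves (1).

If $r$ is even, checking the cherry disturbs $\sigma_j$. Suppose $r$ is odd and $\sigma_j$ is neither disturbed nor overloaded. Then a check must occur in the last batch. By ($*$), this batch is fixed once the labels outside $\sigma_j$ are fixed, and it has at most $\Lambda_j$ queries on three distinct labels of $\sigma_j$. It checks the cherry with probability $O(\Lambda_j/m_j^3)=O(T/(ns))$.

In both cases, $1/3\le1/10+O(T\log n/(ns))$. ◀

For the upper bound, fix any root $x$. Since the graph is geodetic, the edges between different layers form a tree. We must also find the *cross edges*, which join nodes of one layer. The algorithm of [1] searches for them after learning the tree. To save rounds, we run the two searches together, using the same observation as [1, Claim 31].

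▶ **Claim 17.** *Let $uv$ be a cross edge, and let $t$ be an ancestor of $u$ but not of $v$. The shortest path from $t$ to $v$ descends the tree to $u$ and then takes the edge $uv$.*

**Proof.** Since $t$ is not an ancestor of $v$, the distance $\mathrm{dist}(t,v)$ exceeds the difference of their layers, which is $\mathrm{dist}(t,u)$. So the stated path is a shortest path, and it is the only one. ◀

▶ **Definition 18** (Pivots). Given a set of *pivots* that includes $x$, the *pivot of* a node is its lowest ancestor in the set. The nodes with pivot $t$ form the *piece* of $t$. The pivots, ordered by ancestry, form the *pivot tree*.

Each node will *watch* a few pieces in which it may have neighbors. The next lemma finds pivots on the root paths of random nodes, as in [2], and keeps the lists short with heavy and light edges [9].

▶ **Lemma 19.** *Let $0\le i<r/2$, and put $M_i=n(C\log n/s)^i$ for a large constant $C$. With high probability, $2i$ rounds and $\tilde O(ns)$ queries suffice to reach the following state.*

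1. *The pieces and the pivot tree are known. Each piece has at most $M_i$ nodes, and each pivot has at most $\Delta$ children in the pivot tree.*
2. *Each node watches $O(\log n)$ pieces, including its own.*
3. *If the ends of a cross edge lie in different pieces, they can be named $u,v$ so that $v$ watches the piece of $u$, and the pivot of $u$ is not an ancestor of $v$.*

**Proof.** For $i=0$, let $x$ be the only pivot. We pass from $i-1$ to $i$ in two rounds.

*First round.* In each piece $X$, sample each node with probability $s/M_{i-1}$. Let $S$ consist of the sampled nodes and the children of the pivot of $X$ in the pivot tree. With high probability $|S|=O(s)$. Ask $\mathrm{anc}_x(y,z)$ for all $y\in X$ and $z\in S$.

The nodes of $X$ that share a given nonempty set of descendants in $S$ form a downward path, which we call a *strand*. There are at most $2|S|$ strands. Keep the old pivots, and add one arbitrary node from each strand that has no pivot yet. Containment of the descendant sets reveals the new pivot tree.

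Let $t$ be the pivot of a strand, and let $e$ be the lowest node of that strand. All pivots strictly below $t$ are strictly below $e$. A tree child of $e$ that has a pivot among its descendants is either an old pivot or the top of a strand, so it contributes exactly one child of $t$ in the pivot tree. Hence $t$ has at most $\Delta$ children.

A sampled node is the lowest node of its strand, so each new piece contains at most one sampled node. Each new piece arises from some $X\cap\mathcal D(t)$ by deleting at most $\Delta$ sets $\mathcal D(t')$. There are $n^{O(\Delta)}$ sets of this form, and they do not depend on the sample. With high probability, each of them that has more than $M_i$ nodes contains at least two sampled nodes. So the new pieces have at most $M_i$ nodes.

*Second round.* For each node $v$, each old piece $Y$ that $v$ watches, and each added pivot $t'\in Y$ with parent $t$ in the pivot tree, ask $\mathrm{bet}(t,t',v)$. This takes $O(s\log n)$ queries per node.

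To *follow $v$* from a pivot in $Y$, repeatedly move to a child in $Y$ whose answer is true, until there is none. By uniqueness of shortest paths, there is never more than one such child. Following $v$ has two uses.

- Following $v$ from its old pivot leads to its new pivot. So the new pieces are now known.
- Suppose $uv$ is a cross edge with $u\in Y$, and the starting pivot is an ancestor of $u$ but not of $v$. By Claim 17, following $v$ leads to the new pivot of $u$.

It remains to update the watch lists, which takes no queries. Each node $v$ watches its own new piece. For each old piece that it watched, other than its own, it watches the new piece reached by following $v$ from the old pivot. This preserves property 3 for cross edges whose ends were already in different pieces.

Now let $X$ be the old piece of $v$, and let $p$ be the new pivot of $v$. Consider the pivot tree restricted to $X$. At each pivot, call the edge to one child with the largest subtree *heavy*, and the edges to the other children *light*. The path down to $p$ has $O(\log n)$ light edges. Let $c$ range over $p$ and the upper ends of these light edges. For every child $t\in X$ of $c$ that is not an ancestor of $p$, let $v$ watch the piece reached by following $v$ from $t$. This adds $O(\log n)$ pieces, so property 2 holds.

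Finally, take a cross edge inside $X$ whose ends now have different pivots, and let $c$ be the lowest common ancestor of these two in the pivot tree. If one end has pivot $c$, call that end $v$. Otherwise, the path from $c$ to at least one of the two pivots starts with a light edge; call the corresponding end $v$. Call the other end $u$, and let $t$ be the child of $c$ toward the pivot of $u$. Then $t$ is not an ancestor of $v$, and $v$ was followed from $t$. This establishes property 3. ◀

▶ **Lemma 20.** *Connected geodetic graphs of constant maximum degree can be reconstructed in $r$ rounds with $\tilde O(ns)$ betweenness queries.*

**Proof.** Apply Lemma 19 with $i=\lfloor(r-1)/2\rfloor$, and write $M=M_i$. The *tree queries* are $\mathrm{anc}_x(y,v)$ for all $v$ and all $y$ in the piece of $v$, and also, when $v\ne x$ is a pivot, for all $y$ in the piece of its parent pivot. There are $O(nM)$ of them, and they determine the parent of every node.

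If $r$ is even, then two rounds remain and $M=\tilde O(s)$. First ask the tree queries. Then apply Lemma 3(c) to every pair $u,v$ in a common layer such that $v$ watches the piece of $u$. This takes $\tilde O(nM)$ queries and finds all cross edges.

If $r$ is odd, then one round remains and $M=\tilde O(\sqrt s)$. For each node $v$ and each piece $Y$ that it watches, let $c$ be the lowest common ancestor, in the pivot tree, of the pivots of $v$ and $Y$. Let $L$ consist of $Y$, the piece of $c$, and the children of $c$ in the pivot tree. Together with the tree queries, ask $\mathrm{bet}(v,y,z)$ for all $y,z\in L$. This takes $\tilde O(nM^2)$ queries in total.

For any $u\in Y$ in the layer of $v$, the node $a$ of Lemma 3(c) lies in the piece of $c$. The node $b$ lies in that piece too, or is a child of $c$ in the pivot tree. Once the answers arrive, the tree identifies $a$ and $b$, and both queries of Lemma 3(c) are among those asked. ◀

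Theorem 15 follows from Lemmas 16 and 20.

▶ Remark. Lemma 16 also applies to the larger class of all connected degree-bounded graphs. For $r=2$ it is tight there up to a logarithmic factor, since Lemma 3(b,c) reconstructs any connected graph in two rounds with $O(n^2)$ queries. For $r\ge3$ we have proved tightness only on geodetic graphs.
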